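# Same noise, different sample: chaos in the reverse diffusion with exact scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for score-based generative models (SGMs) say that small errors barely change the *law* of the output. We ask whether they barely change the output itself when the driving noise is held fixed. The answer is no. For every $c<1/6$, we construct a Gaussian mixture on $\mathbb R^d$ whose exact reverse process turns a perturbation of size $\exp(-d^c)$ into a distance of $\sqrt d$ with high probability. Its second moment and the Lipschitz constant of its score are $O(d)$. On this distribution, DDPM converges in total variation in $\mathrm{poly}(d)$ steps, yet needs more than $\exp(d^c)$ steps to follow the reverse process driven by the same noise. Conversely, for all mixtures of this size, typical paths amplify perturbations by at most $\exp(O(\sqrt d))$. The worst-case amplification is therefore $\exp(d^{\Theta(1)})$. The exact exponent remains open.

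## 1 Introduction

An SGM produces a sample by approximately solving a stochastic differential equation (SDE), the reverse process. Chen, Chewi, Li, Li, Salim, and Zhang [CCL+23] proved that the standard discretization, DDPM, is accurate in total variation (TV) after polynomially many steps, given an $L^2$-accurate score. They avoid the classical argument that runs the exact and approximate processes with one Brownian motion. As their Section 4 explains, the reverse process can be expansive, and analyses of that kind have produced exponential bounds.

This leaves a question about the process itself:

> *Is the exponential growth real, or do nearby solutions driven by the same noise typically stay close?*

There are three reasons to expect that they stay close.

1. **The familiar examples are harmless.** For a wide Gaussian, the expansion is a dilation. Between two separated modes it can be exponential, but only on exponentially rare paths.
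2. **The drift is highly constrained.** In suitable coordinates, the relative velocity of two solutions is a martingale. For every product distribution of polynomial radius, this makes the expected amplification polynomial (Section 4).
3. **Experiments suggest stability.** Independently trained models often turn the same noise into nearly the same image [Zha+24, KGSM24].

### 1.1 Our contributions

**Theorem 1** (informal, see Theorems 2 and 5). *Consider mixtures of Gaussians with covariance $I_d/100$ and centers of norm $O(\sqrt d)$. For one such mixture, a perturbation of size $\exp(-d^{1/6-o(1)})$ sends the reverse process to a different component with high probability. For every such mixture, with probability $0.99$, small perturbations grow by at most a factor $\exp(O(\sqrt d))$.*

The lower bound uses exact scores and continuous time, and it holds for every direction of perturbation. It has two consequences for algorithms.

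**Score error.** An estimate within $\exp(-d^c)$ of the true score *everywhere* can produce a different sample from the same noise (Corollary 3). Score accuracy alone therefore cannot explain why stochastic samplers are reproducible.

**Discretization.** No method that reads the Brownian path at $\exp(d^c)$ prescribed times can locate the sample which that path generates (Corollary 4). The same holds for DDPM. Thus, under the assumptions of [CCL+23], no polynomial guarantee can come from coupling DDPM synchronously with the reverse process.

### 1.2 Prior work

De Bortoli [DeB22] obtained Wasserstein bounds that are exponential in the size of the support. Mikulincer and Shenfeld [MS24] bounded the Lipschitz constant of the map from noise to sample, exponentially in the squared radius for Gaussian mixtures. Such bounds cover every path, so their sharpness would say nothing about typical ones. Sarkar [Sar26] computes the local divergence rate at the boundary between two modes. Wang, Zavatone-Veth, and Pehlevan [WZP26] analyze reproducibility for linear models. We know of no earlier example with superpolynomial amplification on typical paths and polynomial parameters.

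Shared-noise coupling of stochastic localization is the main tool of Klartag and Lehec [KL25], for log-concave measures. The disorder chaos of [EMS22] is a different phenomenon: there a perturbation moves the target law, while here the law hardly changes. SDEs that resist pathwise approximation are known [JMY16], but their drifts can be designed freely. We may choose only the data distribution.

Our construction borrows superposition coding with successive decoding [Cov72] and soft covering [Wyn75, Cuf13]. That a random codebook becomes visible to a diffusion in a narrow window of noise levels is the collapse transition of [BBDM24]. Xun and Price [XP26] use it to prove query lower bounds. What we add is an amplification mechanism that compounds across many such windows.

## 2 Background on the reverse process

Let $\mu$ be supported in the ball $\mathsf B(0,R)\subseteq\mathbb R^d$, and let $0<\sigma<1$. The data distribution $q$ is the law of $\sqrt{1-\sigma^2}\,S+\sigma\xi$, where $S\sim\mu$. Throughout, $\xi$ denotes an independent standard Gaussian, and $\gamma^d=\mathcal N(0,I_d)$.

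**Reverse process.** Let $q_t$ be the law at time $t$ of the Ornstein–Uhlenbeck process started at $q$. The reverse process solves

$$dX_t=\{X_t+2\nabla\ln q_{T-t}(X_t)\}\,dt+\sqrt2\,dB_t,\qquad t\in[0,T].\tag{1}$$

Initial conditions are always independent of $B$. DDPM with step size $h$ replaces the score on $[kh,(k+1)h]$ by an estimate evaluated at $X_{kh}$, and integrates the resulting linear equation exactly.

**Stochastic localization.** We use a standard change of variables [Eld13, BDDD24]. Define $\theta=\theta(t)$ and $Y$ by

$$\frac{\theta}{1+\theta}=(1-\sigma^2)e^{-2(T-t)},\qquad Y_\theta=\sqrt{\theta(1+\theta)}\,X_t.$$

Let $a_\theta(y)$ and $\Sigma_\theta(y)=\nabla a_\theta(y)$ be the mean and covariance of the posterior

$$\mu_{\theta,y}(ds)\propto e^{\langle y,s\rangle-\theta\|s\|^2/2}\,\mu(ds).$$

Tweedie's formula and $\dot\theta=2\theta(1+\theta)$ give

$$\nabla^2\ln q_{T-t}=\theta(1+\theta)\Sigma_\theta-(1+\theta)I,\qquad dY_\theta=a_\theta(Y_\theta)\,d\theta+d\beta_\theta,\tag{2}$$

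where $\beta$ is a Brownian motion determined by $B$. We need four facts.

- **(F1)** If $X_0\sim q_T$, then $Y$ has the law of $\theta S$ plus an independent Brownian motion.
- **(F2)** For bounded $f$, the function $F=\int f\,d\mu_{\theta,y}$ satisfies $\partial_\theta F+\langle a_\theta,\nabla F\rangle+\frac12\operatorname{tr}\nabla^2F=0$. Along any solution of (2) it is therefore a martingale, with increment $\langle\nabla F,d\beta\rangle$.
- **(F3)** If $Y,Y'$ share their noise and $\Delta=Y'-Y$, then $\dot\Delta=a_\theta(Y')-a_\theta(Y)$. Since $\Sigma_\theta\succeq0$, the norm $\|\Delta\|$ is nondecreasing.
- **(F4)** Under (F1), $\frac{d}{d\theta}\mathbb E\operatorname{tr}\Sigma_\theta=-\mathbb E\|\Sigma_\theta\|_{\rm HS}^2$ and $\mathbb E\operatorname{tr}\Sigma_\theta\le\min\{R^2,d/\theta\}$ [Eld13, BDDD24]. If $\mu$ has $K$ atoms, then $\int_0^\infty\mathbb E\operatorname{tr}\Sigma_\theta\,d\theta\le2\ln K$ [GSV05].

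## 3 Results

### 3.1 A chaotic reverse process

**Theorem 2** (chaos). *Fix $0<c<1/6$, and let $d$ be a sufficiently large power of two. There is a finitely supported $\mu$ on $\mathsf B(0,2\sqrt d)$ for which the following holds with $\sigma=1/10$. Let $\ln d\le T\le d^c$, and let $X,X'$ be any two solutions of (1) driven by the same Brownian motion. Then*

$$\mathbb P\Big(\|X_0-X_0'\|\ge e^{-d^c},\ \|X_T-X_T'\|<\sqrt d\Big)\le \mathrm{TV}(\operatorname{law}X_0,q_T)+\mathrm{TV}(\operatorname{law}X_0',q_T)+d^{-7}.$$

*Proof.* See Section 5.4. ∎

By (2), all scores of this $q$ are $O(d)$-Lipschitz. Its second moment and $\mathrm{KL}(q\,\|\,\gamma^d)$ are also $O(d)$. Hence [CCL+23, Theorem 2] applies, and DDPM with exact scores reaches TV error $\varepsilon$ in $\mathrm{poly}(d,1/\varepsilon)$ steps.

### 3.2 Consequences for score error and discretization

Fix $0<c<c'<1/6$, and let $q$ be given by Theorem 2 with exponent $c'$. Let $2\ln d\le T\le d^c$, and let $X$ solve (1) from $X_0\sim\gamma^d$.

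**Corollary 3** (score error). *Let $u$ be a unit vector and $e^{-d^c}\le\varepsilon\le1/d$. Let $X'$ use the same $X_0$ and $B$, with the score replaced by $s_t=\nabla\ln q_t+\varepsilon u\,\mathbf 1\{t\ge T-1\}$. The laws of $X_T$ and $X_T'$ are within $\varepsilon$ in TV, but $\|X_T-X_T'\|\ge\sqrt d$ with probability $1-O(1/d)$.*

**Corollary 4** (discretization). *Fix $\lambda\in\{0,1\}$ and times $t_1,\dots,t_N$, where $N\le e^{d^c}$. If $\widehat X$ is any measurable function of $X_0$ and the vectors $\int_0^{t_k}e^{-\lambda t}\,dB_t$, then*

$$\mathbb P\big(\|\widehat X-X_T\|<\tfrac12\sqrt d\big)=O(d^{-1/4}).$$

The case $\lambda=1$ includes DDPM with any score estimate. The case $\lambda=0$ includes every scheme built from Brownian increments on a fixed grid. Both corollaries are proved in Section 5.6.

### 3.3 An upper bound for arbitrary distributions

**Theorem 5** (limit on amplification). *In the setting of Section 2, let $K\le\infty$ be the size of the support of $\mu$. For $0<\delta<1$, put*

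$$\mathcal E=\min\Big\{\frac R\sigma,\ \big(1+2T+\ln\sigma^{-2}\big)\sqrt d,\ 2\ln K\Big\},\qquad A=e^{1+\mathcal E/\delta}.$$

*Let $X$ solve (1) from $q_T$. With probability at least $1-\delta$, the following holds. Suppose that $X'$ solves (1) with the same noise and an additional drift $e_t$, and that $\eta=\|X_0-X_0'\|+\int_0^T\|e_t\|\,dt$ satisfies $A\eta<\sigma^4/(4R^3)$. Then $\|X_T-X_T'\|\le A\eta$.*

*Proof.* See Section 6. ∎

Grönwall's inequality with the global Lipschitz constant gives $\exp(R^2/\sigma^2)$. On typical paths, Theorem 5 takes the square root of this exponent. It also shows that an example as in Theorem 2 needs $\exp(\Omega(d^c))$ components.

## 4 Technical overview

**Why one dimension is stable.** For $d=1$, the velocity $\dot\Delta$ is a martingale by (F2), and it never changes sign. So $\mathbb E|\dot\Delta|$ is constant, and $\mathbb E|\Delta|$ grows by at most a factor $1+R^2\theta$. For product measures, the same holds in $\ell^1$.

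**From $\ell^1$ to $\ell^\infty$.** The same conservation law can force growth. Suppose that $M$ independent blocks each make a discrete decision. If both runs make the same decisions, every block's relative velocity ends near zero. A martingale that starts at $x>0$ and ends near zero with overwhelming probability must reach magnitude $b$ with probability about $x/b$ or more. Among the $M$ blocks, one therefore reaches a size comparable to the *sum* of the initial values.

**From $\ell^\infty$ back to $\ell^1$.** A vector with an entry of size $b$ has $\ell^1$ norm at least $\sqrt M\,b$ in the Hadamard basis. If the process makes its decisions alternately in the two bases, each stage gains $\sqrt M$, up to a loss that depends on the block size.

**Many stages in bounded time.** We superpose $n$ layers of random codes. Each layer looks like Gaussian noise until its own stage and is decoded when that stage ends. Stages of length $1/n$ need blocks of dimension $\ell\gg n^3$. The loss per stage is about $\sqrt\ell$, so we need $M\gg\ell$. This gives $d=M\ell\gg n^6$.

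**Notation.** A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. A random variable is negligible if it has a negligible bound outside an event of negligible probability. Such statements are uniform in all indices.

A function of $(\theta,y)$ is *tame* if, for each $k\ge0$, its derivatives of order $k$ are bounded by $(d+\|y\|)^{C_k}$. Sums, products, derivatives, and compositions preserve tameness. For Gaussian mixtures with polynomially bounded centers and variance $\asymp1$, log-densities and posterior means of polynomially bounded quantities are tame, because their derivatives are given by posterior cumulants.

## 5 Proofs for the lower bound

We use two general lemmas, on random codes and on negligible errors, which are proved in Section 5.5.

### 5.1 The data distribution

Fix $0<\kappa<1/6-c$ and $\alpha=10^{-4}$. Let $\ell$ be the power of two in $[d^{1/2-\kappa},2d^{1/2-\kappa})$, and set

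$$M=\frac d\ell,\quad n=\lceil d^{1/6-\kappa}\rceil,\quad\rho=\frac\alpha n,\quad\theta_r=\alpha\Big(1+\frac rn\Big),\quad v_r(\theta)=\frac1\theta+1-r\rho.$$

*Stage $r$* is the interval $[\theta_{r-1},\theta_r]$, for $1\le r\le n$.

Split $\mathbb R^d$ into $M$ blocks of size $\ell$. Let $\mathsf H$ be an orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$. Put $U_r=I_d$ for even $r$ and $U_r=\mathsf H\otimes I_\ell$ for odd $r$. Write $\|y\|_{r,1}$ and $\|y\|_{r,\infty}$ for the sum and the maximum of the Euclidean norms of the blocks of $U_r^{\mathsf T}y$. Then

$$\|y\|_{r+1,1}\ge\sqrt M\,\|y\|_{r,\infty}.\tag{3}$$

**Codebooks.** For each $r$, there is a uniform measure $\nu_r$ on at most $e^{\alpha\rho\ell}$ points of $\mathsf B(0,2\sqrt{\rho\ell})\subseteq\mathbb R^\ell$ with two properties. Write $v_+=v_r(\theta_{r-1})$ and $v_-=v_r(\theta_r)$.

- **(C1)** The TV distance between $\nu_r*\mathcal N(0,v_+I)$ and $\mathcal N(0,(\rho+v_+)I)$ is negligible.
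- **(C2)** A point $z\sim\nu_r$ can be recovered from $z+\sqrt{v_-}\,\xi$ with negligible error probability.

To see this, put $I_\pm=\frac\ell2\ln(1+\rho/v_\pm)\le\alpha\rho\ell$ and $\tau=(I_--I_+)/5\asymp\rho\ell/n$. Draw $\lceil e^{I_++2\tau}\rceil$ points from $\mathcal N(0,\rho I_\ell)$. We have $\tau/\sqrt{\rho\ell}\asymp\sqrt{\ell/n^3}\asymp d^\kappa$. By Lemma 10(c) and Bernstein's inequality, the two information densities are within $\tau$ of $I_\pm$ except with negligible probability.

Lemma 10(a,b) now makes the expected errors in (C1) and (C2) negligible. The expected fraction of points outside the ball is also negligible. Fix a draw for which all three are negligible, and discard the points outside the ball.

**Lemma 6** (the target). *There is a finitely supported $\mu$ on $\mathsf B(0,2\sqrt d)$ whose atoms are at least $1.3\sqrt d$ apart and carry labels $Z=(Z_1,\dots,Z_n)$, with $Z_r\in(\operatorname{supp}\nu_r)^M$, such that the following hold. Let $S\sim\mu$ and $V_\theta=S+\theta^{-1/2}\xi$.*

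*(a) For $\theta$ in stage $r$, the law of $(Z_1,\dots,Z_r,V_\theta)$ is negligibly close in TV to the ideal law, under which the $Z_i\sim\nu_i^{\otimes M}$ are independent and*

$$V_\theta=\sum_{i\le r}U_iZ_i+\sqrt{v_r(\theta)}\,\xi.$$

*(b) For $\theta\ge\theta_r$, the labels $Z_1,\dots,Z_r$ can be recovered from $V_\theta$ with negligible error probability.*

*Proof.* First consider $\bar S=\sum_{i\le n}U_iZ_i+\sqrt{1-\alpha}\,\xi'$, with independent $Z_i\sim\nu_i^{\otimes M}$ and $\xi'\sim\gamma^d$. Replace $Z_n,Z_{n-1},\dots,Z_{r+1}$ in turn by $\mathcal N(0,\rho I_d)$. When $Z_i$ is replaced, the Gaussian noise already present has variance $v_i(\theta)\ge v_i(\theta_{i-1})$. By (C1), each replacement has negligible cost. This proves (a) for $\bar S$.

Taking $r=0$ shows that $\bar S+\alpha^{-1/2}\xi$ is negligibly close to $\mathcal N(0,(1+1/\alpha)I_d)$. Given $\|\bar S\|>2\sqrt d$, its squared norm exceeds $(3+1/\alpha)d$ with probability at least $1/3$. Hence $\mathbb P(\|\bar S\|>2\sqrt d)$ is negligible.

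Now draw $\lceil e^{3\alpha d}\rceil$ independent copies of $(Z,\bar S)$, and consider the channel with output $(Z,V_{\theta_n})$. Its information density has two terms. The label contributes at most $nM\alpha\rho\ell=\alpha^2d$. The other term is a Gaussian information density with mean at most $\alpha d$. Their sum is at most $2\alpha d$ except with probability $e^{-\Omega(d)}$. By Lemma 10(a), passing to the empirical measure changes the law of $(Z,V_{\theta_n})$ negligibly in expectation. Adding noise extends this to all $\theta\le\theta_n$.

By Anderson's inequality, two copies are within $1.3\sqrt d$ with probability at most $\mathbb P(1.9\chi_d^2\le1.69d)\le e^{-d/400}$. This survives a union bound over all pairs. Fix a draw that is separated, has negligible TV error, and has a negligible fraction of points outside $\mathsf B(0,2\sqrt d)$. Discard those points and let $\mu$ be uniform on the rest. This gives (a).

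For (b), it suffices to take $\theta=\theta_r$, since a decoder may add noise. By induction, recover $Z_1,\dots,Z_{r-1}$ and subtract their contribution. Then (a) and (C2) recover each block of $Z_r$. ∎

### 5.2 The posterior along typical paths

Let $G^i(y)$ be the mean of $Z_i$ under $\mu_{\theta,y}$; we suppress $\theta$. In stage $r$, write $v=v_r(\theta)$, so that $1\le\theta v\le\theta(\rho+v)\le2$. Define

$$w(y)=U_r^{\mathsf T}\Big(\frac y\theta-\sum_{i<r}U_iG^i(y)\Big),\qquad \pi_x(dz)\propto e^{-\|x-z\|^2/(2v)}\,\nu_r(dz),\qquad g(x)=\int z\,d\pi_x.$$

Here $x\in\mathbb R^\ell$, and a subscript $j$ will denote the $j$th block. Fix the integer $p=\lceil10/\kappa\rceil$.

**Lemma 7** (one typical path). *Let $Y$ be as in (F1). Simultaneously for all $r$, all $j$, and all $\theta$ in stage $r$, the following functions and their gradients are negligible at $y=Y_\theta$:*

*(a) $G^i-Z_i$ for $i<r$, and also for $i=r$ when $\theta=\theta_r$;*

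*(b) $\int Z_{r,j}^{\otimes k}\,d\mu_{\theta,y}-\int z^{\otimes k}\,d\pi_{w_j}$ for $k\le2p$;*

*(c) $a_\theta-(1-\frac1{\theta v})\frac y\theta-\frac1{\theta v}\sum_{i\le r}U_iG^i$;*

*(d) the off-diagonal blocks of $(\nabla G^r)U_r$;*

*(e) $G_j^r-\frac\rho{\rho+v}w_j$ when $\theta=\theta_{r-1}$.*

*Moreover, except with negligible probability:*

*(f) at $\theta=\theta_{r-1}$, the posterior $2p$th central moment of $\langle e,Z_{r,j}\rangle$ is at most $C_p\rho^p$ for every unit vector $e$.*

*Proof.* First fix $\theta$, and write $V=Y_\theta/\theta$.

(a) By Lemma 6(b), the mean squared error of $G^i$ is negligible. Its gradient is the posterior covariance of $Z_i$ with $S$, which is negligible by Cauchy–Schwarz.

(b) Let $\bar w=U_r^{\mathsf T}(V-\sum_{i<r}U_iZ_i)$. Under the ideal law, $Z_{r,j}$ has conditional law $\pi_{\bar w_j}$ given $(Z_1,\dots,Z_{r-1},V)$. By Lemma 11(c), the true conditional moments agree with these up to a negligible error. By (a), we may replace $\bar w$ by $w$. Now average over $Z_1,\dots,Z_{r-1}$ given $V$.

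(c) The score of the true law of $V$ is $\theta(a_\theta-V)$. By Lemma 11(c), the score of the ideal law is $(\sum_{i\le r}U_iG^i-V)/v$ up to a negligible error. Lemma 11(b) compares the two.

(d) Differentiate (b) for $k=1$, using Lemma 11(a). By (a), $\nabla w-U_r^{\mathsf T}/\theta$ is negligible. So $(\nabla G^r)U_r$ is negligibly close to the block-diagonal matrix with blocks $\nabla g(w_j)/\theta$.

(e, f) Under the ideal law at $\theta_{r-1}$, we have $\bar w_j=Z_{r,j}+\sqrt v\,\xi$. By (C1), Lemma 11(a,b), and Tweedie's formula, $g(x)-\frac\rho{\rho+v}x$ and its derivatives of each fixed order are negligible at $\bar w_j$. This transfers to the true law, and to $w_j$ by tameness. With (b), it gives (e). The $k$th cumulant of $\pi_x$ is $v^{k-1}\nabla^{k-1}g(x)$. So the cumulants of $\pi_{w_j}$ of orders $2$ to $2p$ are negligibly close to those of $\mathcal N(0,\frac{\rho v}{\rho+v}I)$. With (b), this gives (f).

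Lemma 11(a) supplies the remaining gradients. Finally, to obtain an error $d^{-C}$ at all times, take a union bound over a sufficiently fine polynomial grid. Interpolate using tameness and the Brownian modulus of continuity. ∎

Call a path *good* if:

- $\|Y_\theta\|\le d$ on $[\theta_0,\theta_n]$;
- its endpoint $X_T$ is within $0.11\sqrt d$ of $\sqrt{0.99}\,s$ for an atom $s$;
- it satisfies the bounds of Lemma 7 with $Z$ the label of $s$.

The atom is unique, and we call $Z$ the label of the path. Under (F1), a path is good except with negligible probability.

For two paths in stage $r$, write $\Delta_j=(U_r^{\mathsf T}\Delta)_j$ and $G_j=G_j^r(Y_\theta)$, and use primes for evaluation at $Y'_\theta$. The symbol $\simeq$ means equality up to a negligible multiple of $\|\Delta_\theta\|$. Errors must be relative in this sense, because $\Delta$ may be exponentially small.

**Lemma 8** (two typical paths). *Let $Y,Y'$ share their noise, be good, and have the same label. Throughout stage $r$,*

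$$w_j'-w_j\simeq\Delta_j/\theta,\qquad G_j'-G_j\simeq g(w_j')-g(w_j),\tag{4}$$

$$\dot\Delta_j\simeq\Big(1-\frac1{\theta v}\Big)\frac{\Delta_j}\theta+\frac{g(w_j+\Delta_j/\theta)-g(w_j)}{\theta v},\tag{5}$$

*and the off-diagonal blocks of $(\nabla G^r(Y')-\nabla G^r(Y))U_r$ are $\simeq0$. At the endpoints,*

$$G_j'-G_j\simeq\frac{\rho\,\Delta_j}{\theta(\rho+v)}\ \text{ at }\theta_{r-1},\qquad G_j'-G_j\simeq0\ \text{ at }\theta_r.\tag{6}$$

*Proof.* Let $F$ be any function in Lemma 7(a–e). It is the same function for both paths, because the labels agree. If $\epsilon$ is its negligible bound, Taylor's theorem gives

$$\|F(Y')-F(Y)\|\le\min\{2\epsilon,\ \epsilon\|\Delta\|+d^{O(1)}\|\Delta\|^2\}\le d^{O(1)}\sqrt\epsilon\,\|\Delta\|.$$

Thus $F(Y')\simeq F(Y)$. All claims follow by substitution, since $g$ is $d^{O(1)}$-Lipschitz. ∎

### 5.3 Amplification in one stage

Let $Y,Y'$ be any solutions sharing their noise. Let $\mathcal A$ be the event that both are good, their labels agree, and $\Delta_{\theta_0}\ne0$. Put $\Gamma=d^{3\kappa/4}\sqrt\ell$.

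**Lemma 9** (from $\ell^1$ to $\ell^\infty$). *For each $r$, with $D=\|\Delta_{\theta_{r-1}}\|_{r,1}$,*

$$\mathbb P\Big(\mathcal A\cap\Big\{\|\Delta_{\theta_r}\|_{r,\infty}<\frac D{2\Gamma}\Big\}\Big)=O(d^{-9}).$$

*Proof.* Call this event $\mathcal B$.

**The blocks stay small on $\mathcal B$.** The map $g$ is monotone, since $\nabla g\succeq0$. By (5), the logarithmic derivative of $\|\Delta\|_{r,\infty}$ is at least minus a negligible quantity. Hence, on $\mathcal B$,

$$\|\Delta_j\|<D/\Gamma\quad\text{for all }j\text{, throughout the stage}.\tag{7}$$

In particular, every error in Lemma 8 is a negligible multiple of $D$.

**One martingale per block.** Let $e_j$ be the direction of $\Delta_j$ at time $\theta_{r-1}$, or a fixed unit vector if that block vanishes. By (F2),

$$Q_j(\theta)=\langle e_j,G_j'-G_j\rangle$$

is a continuous martingale during the stage. On $\mathcal B$, (6) gives

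$$\sum_jQ_j(\theta_{r-1})\ge\rho D/3,\qquad Q_j(\theta_r)\simeq0.\tag{8}$$

We have $dQ_j=\langle u_j,d\beta\rangle$, where $u_j=(\nabla G_j^r(Y')-\nabla G_j^r(Y))^{\mathsf T}e_j$. Tameness gives $\|u_j\|\le d^{O(1)}\|\Delta\|$. By Lemma 8, $U_r^{\mathsf T}u_j$ lies in block $j$ up to an error $\simeq0$. So on $\mathcal B$,

$$\langle u_i,u_j\rangle\ \text{is a negligible multiple of }D^2\quad\text{for }i\ne j.\tag{9}$$

**The martingales stay small.** Freeze the function $f_j(z)=\langle e_j,z-G_j(\theta_{r-1})\rangle$ at the start of the stage. The posterior mean of $f_j(Z_{r,j})^{2p}$ along $Y$ is a nonnegative martingale. By Doob's inequality, the probability that it starts at most $C_p\rho^p$ and later exceeds $d^{10}\rho^p$ is $O(d^{-10})$. Remove these events for all $j$, along with the analogous events for $Y'$. Their total probability is $O(d^{-9})$. Call the rest of $\mathcal B$ the event $\mathcal B'$.

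On $\mathcal B'$, Lemma 7(b,f) and Jensen's inequality give

$$\|f_j\|_{L^2(\pi_{w_j})}\le\sqrt{2d^\kappa\rho},\qquad \|f_j\|_{L^2(\pi_{w_j'})}\le\sqrt{2d^\kappa\rho}+|Q_j(\theta_{r-1})|.$$

The family $\pi_x$ has Fisher information at most $4\rho\ell/v^2$ in every direction. Therefore

$$\mathfrak h:=\big\|\sqrt{\pi_{w_j'}}-\sqrt{\pi_{w_j}}\big\|_2\le\min\Big\{\sqrt2,\ \frac{\sqrt{\rho\ell}}v\|w_j'-w_j\|\Big\}.$$

By Cauchy–Schwarz, the two means of $f_j$ differ by at most $\mathfrak h$ times the sum of its two $L^2$ norms. Using (4), (6), and (7), we obtain on $\mathcal B'$

$$|Q_j|\le3d^{\kappa/2}\rho\sqrt\ell\,\frac D\Gamma+2|Q_j(\theta_{r-1})|\le4d^{-\kappa/4}\rho D.\tag{10}$$

**Small orthogonal martingales rarely all return to zero.** Put $b=d^{-\kappa/8}\rho D$ and $\Pi=\prod_j(1-Q_j/b)$. While all $|Q_j|<b/2$, Itô's formula gives

$$d\Pi=\zeta\,\Pi\,d\theta+d(\text{local martingale}),\qquad\zeta=\sum_{i<j}\frac{\langle u_i,u_j\rangle}{(b-Q_i)(b-Q_j)}.$$

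Condition on the history up to $\theta_{r-1}$. We may assume that at this time $D>0$, all $|Q_j|<b/2$, and the first part of (8) holds, since otherwise $\mathcal B'$ cannot occur. Stop when some $|Q_j|\ge b/2$ or $\zeta\ge1$. The stopped process $e^{-(\theta-\theta_{r-1})}\Pi$ is a nonnegative supermartingale, with initial value at most

$$\exp\Big(-\sum_jQ_j(\theta_{r-1})/b\Big)\le\exp(-d^{\kappa/8}/3).$$

On $\mathcal B'$, (9) and (10) show that it never stops, and (8) shows that its final value is at least $1/4$. By Markov's inequality, $\mathbb P(\mathcal B')\le4\exp(-d^{\kappa/8}/3)$. ∎

### 5.4 Proof of Theorem 2

The probability that either path is not good is at most the sum of the two TV terms plus a negligible quantity. Suppose that both are good, that $\|X_0-X_0'\|\ge e^{-d^c}$, and that $\|X_T-X_T'\|<\sqrt d$.

The mixture centers associated with the two paths are within $1.22\sqrt d$. Distinct centers are more than $1.29\sqrt d$ apart, so the labels agree. Also $\theta(0)\le\theta_0$ and $\sqrt{\theta(0)}\ge e^{-T-1}$, so (F3) gives

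$$\|\Delta_{\theta_0}\|\ge e^{-T-1-d^c}\ge e^{-n}.$$

Thus $\mathcal A$ occurs.

Put $D_r=\|\Delta_{\theta_{r-1}}\|_{r,1}$. By Lemma 9 and (3), outside an event of probability $O(nd^{-9})$, every $r\le n$ satisfies

$$D_{r+1}\ge\frac{\sqrt M}{2\Gamma}D_r\ge\tfrac14d^{\kappa/4}D_r\ge e^2D_r.$$

Hence $D_{n+1}\ge e^n$. But good paths have $D_{n+1}\le2d\sqrt M$, a contradiction for large $d$. ∎

### 5.5 Auxiliary lemmas

The first lemma is classical [Sha57, Cuf13]. We include its short proof.

**Lemma 10** (random codes). *Let $(S,V)$ be the input and output of a channel, with information density $\iota=\ln\frac{dP_{V|S}}{dP_V}$. Draw $K$ independent inputs and send one chosen uniformly. For $\tau>0$, on average over the draw:*

*(a) the output law is within $\mathbb P(\iota>\ln K-\tau)+e^{-\tau/2}$ of $P_V$ in TV;*

*(b) the best decoder errs with probability at most $\mathbb P(\iota\le\ln K+\tau)+e^{-\tau}$.*

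*(c) If $S\sim\mathcal N(0,\rho I_\ell)$ and $V=S+\sqrt v\,\xi$, then $\iota$ has the law of $\frac\ell2\ln(1+\rho/v)+\sqrt{\rho/(\rho+v)}\,\langle\xi,\xi'\rangle$, with $\xi,\xi'$ independent standard Gaussians.*

*Proof.* (a) The density of the output relative to $P_V$ is an average of $K$ independent likelihood ratios of mean one. Split each at the level $Ke^{-\tau}$. The lower parts have an average with variance at most $e^{-\tau}$. The upper parts have mean $\mathbb P(\iota>\ln K-\tau)$.

(b) Decode to an input whose likelihood ratio exceeds $Ke^\tau$. Each wrong input does so with probability at most $e^{-\tau}/K$, by Markov's inequality.

(c) The centered density is $\frac12(\|V\|^2/(\rho+v)-\|\xi\|^2)$. Factor this difference of squares into two independent Gaussian vectors. ∎

**Lemma 11** (negligible errors). *Let $V=S+\sqrt v\,\xi$ in dimension at most $d$, with $\|S\|\le d^{O(1)}$ and $v\asymp1$.*

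*(a) If $F$ is tame and $F(V)$ is negligible, so is $\nabla F(V)$.*

*(b) If a second law of this form is negligibly close in TV to that of $V$, then their scores differ negligibly at $V$.*

*(c) If two joint laws of a pair $(f,O)$ are negligibly close in TV and $\|f\|\le d^{O(1)}$, then their conditional means of $f$ given $O$ differ negligibly.*

*Proof.* (a) For $\|u\|\le1$, convexity bounds the $\chi^2$ divergence of $V+u$ from $V$ by $e^{1/v}-1$. By Cauchy–Schwarz, sets of negligible probability for $V$ remain so for $V+u$. If $\epsilon$ is the negligible bound on $F$, take finite differences with step $\sqrt\epsilon$ in each coordinate. Tameness bounds the gradient by $d^{O(1)}\sqrt\epsilon$ outside an event of negligible probability.

(b) If the densities are $\varphi$ and $\bar\varphi$, then $\mathbb E|1-\bar\varphi(V)/\varphi(V)|$ is twice the TV distance. So the tame function $\ln(\bar\varphi/\varphi)$ is negligible at $V$. Apply (a).

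(c) The expected difference is at most $4\sup\|f\|$ times the TV distance. ∎

### 5.6 Proofs of Corollaries 3 and 4

For $t\le1$ we have $\theta=O(d^{-4})$. By (2), the drift of (1) then has Jacobian $-I+O(d^{-3})$ everywhere. If two solutions have the same start and their forcing differs by $f_t\,dt$, their difference solves

$$\dot\delta=-(I+E_t)\delta+f_t,\qquad\|E_t\|_{\rm op}=O(d^{-3}).\tag{11}$$

The propagator of (11) from $t$ to $1$ is $e^{t-1}I+O(d^{-3})$. Also, $\mathrm{TV}(\gamma^d,q_T)=O(\sqrt d\,e^{-T})=O(d^{-3/2})$. We apply Theorem 2 on $[1,T]$.

*Proof of Corollary 3.* Here $f_t=2\varepsilon u$, so $\|X_1'-X_1\|\ge\varepsilon/2\ge e^{-d^{c'}}$. By Girsanov's theorem and Pinsker's inequality, the two path laws are within $\varepsilon$ in TV. Theorem 2 finishes the proof. ∎

*Proof of Corollary 4.* Some interval of length $h=1/(N+1)$ in $[0,1]$ has no $t_k$ in its interior. Let $\psi\ge0$ be the tent function on it with slopes $\pm d^{-2}$, and let $u$ be a unit vector. For $0\le i<J=\lfloor d^{1/4}\rfloor$, let $X^{(i)}$ solve (1) from $X_0$ with noise

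$$dB_t^{(i)}=dB_t+i\,e^{\lambda t}\psi'(t)\,u\,dt.$$

Since $\psi(t_k)=0$, all these noises give the same $\widehat X$. They have the same increments after time $1$. By the Cameron–Martin theorem, their laws are within $O(Jd^{-2})$ of Wiener measure in TV.

For $\delta=X^{(i)}-X^{(i')}$, put $\tilde\delta=\delta-\sqrt2(i-i')e^{\lambda t}\psi u$. Then $\tilde\delta$ solves (11) with forcing

$$-\sqrt2\,(i-i')\,e^{\lambda t}\psi\,\big((1+\lambda)I+E_t\big)u.$$

For $i\ne i'$, taking the component along $u$ gives

$$\|\delta_1\|=\|\tilde\delta_1\|\ge\tfrac14\int_0^1\psi=\frac{h^2}{16d^2}\ge e^{-d^{c'}}.$$

By Theorem 2, the endpoints $X_T^{(i)}$ are pairwise at least $\sqrt d$ apart, except with probability $O(J^2d^{-3/2})$. In that case, at most one is at distance less than $\sqrt d/2$ from $\widehat X$. If $p_0$ is the probability in the corollary, counting such endpoints gives

$$J\big(p_0-O(Jd^{-2})\big)\le1+O(J^3d^{-3/2}).$$

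Thus $p_0=O(d^{-1/4})$. ∎

## 6 Proof for the upper bound

*Proof of Theorem 5.* Let $\mathcal L=\int_{\theta(0)}^{\theta(T)}\|\Sigma_\theta(Y_\theta)\|_{\rm op}\,d\theta$. We first show that $\mathbb E\mathcal L\le\mathcal E$.

Since $\theta(T)\le\sigma^{-2}$, Cauchy–Schwarz and (F4) give $\mathbb E\mathcal L\le R/\sigma$. Bounding the operator norm by the trace gives $\mathbb E\mathcal L\le2\ln K$. Finally, put $\Lambda=\ln(\theta(T)/\theta(0))\le2T+\ln\sigma^{-2}$. Integration by parts in (F4) gives

$$\mathbb E\int\theta\,\|\Sigma_\theta\|_{\rm HS}^2\,d\theta\le d\,(1+\Lambda).$$

Cauchy–Schwarz with weight $\theta$ then gives $\mathbb E\mathcal L\le(1+\Lambda)\sqrt d$.

With probability at least $1-\delta$, therefore, $\mathcal L\le\mathcal E/\delta$. Work on this event. Third cumulants of the posterior have operator norm at most $8R^3$, so

$$\|a_\theta(Y')-a_\theta(Y)\|\le\big(\|\Sigma_\theta(Y)\|_{\rm op}+4R^3\|\Delta\|\big)\|\Delta\|.$$

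In the variable $Y$, the initial error and the integrated forcing sum to at most $\omega\eta$, where $\omega=\sqrt{\theta(T)(1+\theta(T))}\le\sigma^{-2}$. Until $\|\Delta\|$ reaches $\sigma^2/(4R^3)$, Grönwall's inequality gives

$$\|\Delta\|\le e^{\mathcal L+1}\omega\eta\le\omega A\eta<\frac{\sigma^2}{4R^3}.$$

So that level is never reached. Dividing by $\omega$ at the final time gives $\|X_T-X_T'\|\le A\eta$. ∎

## 7 Conclusion

The expansion noted in [CCL+23] can be exponential on typical paths, even when every parameter in their guarantee is polynomial. Approximating the law of the reverse process and approximating its paths are therefore separated by a factor $\exp(d^{\Theta(1)})$.

We have not determined the exponent, which lies between $1/6$ and $1/2$. Our stages are disjoint in time, and letting them overlap may improve the lower bound. The construction is also asymptotic and uses exponentially many components, so it does not show that natural data are chaotic. Finally, the proof relies on martingales and does not cover the probability flow ODE. Whether that flow can be chaotic in the same sense is open.
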